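# Optimal Recovery of Sparse Interactive Models from Arbitrary Independent Side Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Side features allow a matrix to be completed from very few entries when those entries depend on a small number of feature interactions. Known guarantees for efficient methods require the features to be incoherent, bounded, or of controlled moments. We prove that independence of the features is enough. Suppose the entries depend on $s$ interactions of fixed order among $d$ independent features with arbitrary unknown laws. Then $O(s\log d)$ observed entries suffice for a polynomial-time algorithm to predict a new entry exactly with probability 99%. If no feature is nearly constant, the algorithm recovers the model and the whole matrix. The sample size is optimal in the worst case, and it does not depend on the tails or bit length of the features or on the coefficients. A constant fraction of the observations may be adversarial, and under arbitrary noise the clipped squared error is within a constant factor of the noise level. The algorithm runs a noisy binary search for each coefficient, guided by a scale-free sign oracle.

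## 1 Introduction

Matrix completion is widely used in recommendation, multi-label learning and drug-response prediction. In its classical form it solves

$$\min_{\mathbf E}\|\mathbf E\|_*\quad\text{subject to}\quad R_\Omega(\mathbf E)=R_\Omega(\mathbf F),$$

where $R_\Omega$ keeps the observed entries of $\mathbf F$. For an incoherent matrix of rank $r$ and side length $N$, $O(Nr\log^2N)$ random entries suffice [22]. Incoherence can be dropped if only most entries are to be recovered [13], but the sample size remains at least linear in $N$.

Inductive methods write $\mathbf F=\mathbf X^T\mathbf G\mathbf Y$ with known feature matrices and a low-rank $\mathbf G$. They replace $N$ by the number of features [24, 11, 5, 25]. Lu, Liang, Sun and Bi [19] argued that $\mathbf G$ should instead be sparse, possibly of high rank, and that $\mathbf G$ itself should be recovered. Their simulations recover it from heterogeneous Gaussian, Poisson and Gamma features. Their exact-recovery bound, however, is linear in the number of features and depends on coherence and conditioning, so it gains nothing from sparsity.

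Exhaustive search learns $s$ interactions among $d$ features from $O(s\log d)$ observations under any distribution. Efficient methods are known to approach this rate only under quantitative conditions.

- Guarantees for sparse polynomials use particular or bounded marginals [20, 1, 14], or pay a coherence factor [4].
- The closest result is that of Lecué and Mendelson [16]. Basis pursuit attains the optimal rate under a small-ball condition and about $\log d$ controlled moments. It can fail with slightly fewer moments, even for independent features.
- Truncation methods need fourth moments and a restricted eigenvalue condition [8]. The guarantee against corrupted responses in [12] is for Gaussian features.
- Arbitrary product distributions are treated in [2], but for classification and with sample size polynomial in $d$.

In this paper, we remove all conditions on the marginal laws. To our knowledge, the result is new even for sparse linear models. Our contributions are as follows.

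(i) For every product distribution and every fixed interaction order, we obtain exact recovery in polynomial time from $O(s\log d)$ entries, and we prove a matching lower bound.

(ii) With the same sample size, we obtain an $\epsilon$-recovery guarantee under arbitrary errors in the observed entries. Both guarantees hold simultaneously for all sparse models.

(iii) We develop an algorithm that reuses one sample through any number of refinements. Numerical precision affects its running time but not its sample size.

## 2 The Interactive Model

In the model of [19], $\mathbf X$ and $\mathbf Y$ each contain a row of ones, so $\mathbf G$ holds an intercept, main effects and pairwise interactions. Concatenate the features of a row and a column into $x\in\mathbb R^d$, with $d\ge2$. The corresponding entry is

$$f(x)=\sum_{|I|\le k}f_Ix_I,\qquad x_I=\prod_{a\in I}x_a,$$

with $k=2$ and one monomial for each nonzero entry of $\mathbf G$. We allow any fixed $k$. For $1\le s\le(d+1)^k$, let $\mathcal P(k,s)$ be the set of such polynomials with at most $s$ monomials.

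We assume that all feature values are independent, that each feature has the same law across rows (or columns), and that $\Omega$ is independent of the features. We use $n$ observed entries lying in distinct rows and columns. If both sides of $\mathbf F$ have length at least $8n$, then $2n$ uniformly sampled entries contain such a set with probability at least $1-e^{-n/4}$.

The data are therefore i.i.d. vectors $x^1,\dots,x^n$ with independent coordinates, together with observed values $y_1,\dots,y_n$. We write $\hat{\mathbb E}$ for the sample average. The symbols $\mathbb E$ and $\mathbb P$ refer to a new row and column.

Features and observations are rational, with no bound on their bit length. Polynomial time means polynomial in the input length for fixed $k$. Real features can be rounded to any fixed precision, which preserves independence, and the rounding error then counts as noise in Theorem 2.

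This model includes features that are rarely nonzero, features with no finite moment, and features whose sample values all have different orders of magnitude.

## 3 Recovery Analysis

Constants $c_k,C_k>0$ depend only on $k$. For $\epsilon,\beta\in(0,1/2]$, our sampling condition is

$$n\ \ge\ C_k\,\frac s\epsilon\,\log\frac2\epsilon\,\log\frac d{\epsilon\beta}.\tag{1}$$

All proofs appear in the supplementary materials.

### 3.1 Sample Complexity for Exact Recovery

**Theorem 1** *There is a deterministic polynomial-time algorithm with the following property. Under (1), with probability at least $1-\beta$ over the features, for every $f\in\mathcal P(k,s)$ and every $y$ satisfying $y_i=f(x^i)$ for all but $c_k\epsilon n$ indices, it returns $g\in\mathcal P(k,C_ks)$ with*

$$\mathbb P\big(g(x)\ne f(x)\big)\le\epsilon .$$

*If no feature takes a single value with probability above $1-\alpha$, and $\epsilon<\alpha^k$, then $g=f$.*

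For constant $\alpha$, the matrix $\mathbf G$ and every entry of $\mathbf F$ are thus recovered from $O(s\log d)$ observations, whatever the rank of $\mathbf G$. Without a condition on atoms an exceptional set is unavoidable, because a relevant feature may be constant throughout the sample.

**Proposition 1** *Let $\epsilon\le1/20$ and $d\ge Cs$. There is a product distribution under which any algorithm that achieves $\mathbb P(g\ne f)\le\epsilon$ with probability $1/2$ for every $f\in\mathcal P(1,s)$ needs*

$$n\ge c\,\frac{s\log(d/s)}{\epsilon\log(1/\epsilon)},$$

*even from noiseless observations.*

For $s\le d^{0.99}$ and constant $\epsilon,\beta$, condition (1) is therefore optimal up to a constant. Its dependence on $\epsilon$ is optimal up to logarithmic factors.

### 3.2 Sample Complexity for $\epsilon$-Recovery

If the side information is inexact, no sparse model fits the entries exactly. Since the features may have no moments, we use the clipped loss $\ell(u)=\min(u^2,1)$ at a chosen scale $\delta$.

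**Theorem 2** *There is a deterministic polynomial-time algorithm with the following property. Under (1), with probability at least $1-\beta$ over the features, for every $y$ and every rational $\delta>0$ it returns $g\in\mathcal P(k,C_ks)$ such that, for all $f\in\mathcal P(k,s)$,*

$$\mathbb E\,\ell\Big(\frac{g-f}\delta\Big)\ \le\ C_k\,\hat{\mathbb E}\,\ell\Big(\frac{y-f}\delta\Big)+\epsilon .$$

The errors $y_i-f(x^i)$ may depend on the whole sample. They may combine small noise, misspecification and gross outliers. The sample size does not involve $\delta$ or any norm of $\mathbf G$.

## 4 Weighted-Median Algorithm

Call $h$ a *center* of a real random variable $U$ if $\mathbb P(U\ge h)\ge1/4$ and $\mathbb P(U\le h)\ge1/4$. We split the data into three equal batches, and from now on $n$ is the batch size. Subtracting the medians of the first batch makes $0$ a center of every feature. The second batch supplies an unlabeled partner $x'$ for each labeled point $x$ of the third. Put $z=(x-x')/2$.

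Let $\partial_I=\prod_{a\in I}\partial/\partial x_a$. An *answer* is a pair $(I,\sigma)$ with $\sigma=\pm1$. It is *correct* for a polynomial $r$ if $\sigma h>0$ for every center $h$ of $\partial_Ir(x)$. For $r=f-g$ and $|I|=k$, a correct answer says on which side of $g_I$ the true coefficient lies.

Algorithm 1 turns mostly correct answers into a solution. Its update is the weighted-median rule of noisy binary search [3, 7]. The grids $\Gamma_j$ and the bounds $s_j=O(s)$ are specified in Section D.

---

**Algorithm 1** Coefficient search, with input $y,\epsilon,\delta$

For each $I$ with $|I|\le k$, put weight 1 on every point of $\Gamma_{|I|}$. Then repeat:

1. Let each $g_I$ be a weighted median for $I$.
2. If, for some $j$, at least $8s_j$ coefficients of order $j$ are nonzero, take the largest such $j$. Let $\pi$ be uniform on their answers $(I,-\operatorname{sign}g_I)$, and go to Step 5.
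3. If $\hat{\mathbb E}\ell((y-g)/\delta)<\epsilon$, return $g$.
4. Run Algorithm 2 on $(y-g)/\delta$. Let $j$ be the most probable value of $|I|$, and let $\pi$ be the answer distribution conditioned on it.
5. For $|I|=j$, multiply the weight of each $u\in\Gamma_j$ by
$$1-\tfrac12\pi(I,+)\mathbf 1\{u\le g_I\}-\tfrac12\pi(I,-)\mathbf 1\{u\ge g_I\}.$$
Reset all weights of order below $j$.

---

The main task is to produce the answers. If the residual has light tails, we can correlate it with monomials. This fails for a residual such as $x_1(x_2+\dots+x_{s+1})$ when $x_1$ ranges over many scales. There we should select the points where $|x_1|$ is large and divide by $x_1$, which lowers the degree. Algorithm 2 uses two constructions for these two cases.

**Cells.** A *cell* of order $j$, with index set $J$ of size $j$, is a set

$$E=\{x:\ |x_J|\ge\tau_J,\ \ |x_K|<\tau_K\text{ for }\emptyset\ne K\subsetneq J\},$$

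with thresholds in $(0,\infty]$. It contains $n_E$ sample points, on which we put $y^E=\tau_Jy/x_J$. The algorithm considers one cell for each $J$ and each nonempty sample subset that arises, with $\tau_J$ as large as possible.

**Tests.** A *test* for $I\ne\emptyset$ is

$$\varphi=(z_I/\tau_I)\,\mathbf 1\{|z_J|\le\tau_J\text{ for }\emptyset\ne J\subseteq I\},\qquad 0<\tau_I<\infty,$$

where any inequality may also be strict. The test for $\emptyset$ is $1$. Let $\psi$ denote clipping to $[-1,1]$.

For a small constant $p$, set

$$p_j=p^{6^{k-j}},\qquad\mu_j=p_0^{2(k-j)+2},\qquad\kappa=p_0^{2k+2},\qquad\rho=p^{1/(k+1)}.$$

---

**Algorithm 2** Sign oracle of degree $k$, with input $y,s,\epsilon_0$

1. Put $\epsilon=p_0^2\epsilon_0$. Divide $y$ by a nonnegative power of two so that $\epsilon\le\hat{\mathbb E}\ell(y)\le4\epsilon$.
2. For $j=1,\dots,k$, start an empty list. Repeatedly append a largest eligible cell of order $j$, until the total size $m=\sum n_E$ reaches $\mu_j\epsilon n$ or no cell is eligible. A cell is eligible if:
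   - (E1) $n_E\ge\kappa\epsilon n/s$;
   - (E2) the mean of $\ell(y^E)$ over its points is at least $p_j^2$;
   - (E3) at most $p_j^3n_E$ of its points lie in listed cells;
   - (E4) its index set differs from those already listed.

   If $m\ge\mu_j\epsilon n$, order $j$ *succeeds*. Choose a listed cell with probability $n_E/m$. Run the oracle of degree $k-j$ on its points, with the coordinates in $J$ deleted, values $y^E$ and accuracy $p_j^2$. Convert its answer $(I,\sigma)$ to $(I\cup J,\sigma)$ and return.
3. If every order fails, let $T_I$ be the value of largest modulus, over tests $\varphi$ for $I$, of
$$\hat{\mathbb E}[\psi(y)\varphi]\big/\big(\hat{\mathbb E}\varphi^2+\kappa\epsilon/s\big)^{1/2}.$$
Let $\mathcal T_j$ consist of the $2^ks$ sets of size $j$ with largest $|T_I|$ (all of them, if there are fewer), and put $V_j=\sum_{I\in\mathcal T_j}T_I^2$. Choose $j$ maximizing $\rho^{-j}V_j$. Return $(I,\operatorname{sign}T_I)$ with probability $T_I^2/V_j$, for $I\in\mathcal T_j$.

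---

All thresholds can be taken from the sample values or set to $\infty$. In Step 3, lowering a threshold to a sample value without changing the selected points can only increase the modulus. The entire answer distribution is therefore computable in polynomial time, and no random choices are needed.

**Theorem 3** *For every $k\ge0$ and $\vartheta>0$ there are $p,c,C>0$ with the following property. Suppose $0$ is a center of every feature, $\epsilon_0\le1/2$, and*

$$n\ge C(s/\epsilon_0)\log(2/\epsilon_0)\log(dn/\beta).\tag{2}$$

*With probability at least $1-\beta$ over the pairs $(x,x')$, for all $r\in\mathcal P(k,s)$ and all $y$ with $\hat{\mathbb E}\ell(y)\ge\epsilon_0$ and $\hat{\mathbb E}\ell(y-r)\le c\epsilon_0$, Algorithm 2 puts mass at least $1-\vartheta$ on answers correct for $r$.*

**Theorem 4** *Under (1), with probability at least $1-\beta$, the following holds for all $y$ and $\delta$. If some $f\in\mathcal P(k,s)$ has $\hat{\mathbb E}\ell((y-f)/\delta)\le c_k\epsilon$, then Algorithm 1 stops in polynomial time with $g\in\mathcal P(k,C_ks)$.*

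## 5 Conclusion

We have shown that a sparse interactive model with independent side features can be recovered efficiently at the optimal sample size, with no condition on the marginal laws. The contribution is theoretical: the constants and the exponent of the running time are large. Some restriction on dependence is likely to be necessary, given the hardness of sparse regression under worst-case designs [26]. It remains open how much dependence can be allowed, and whether a practical method can achieve the same guarantee.

---

# Supplementary Materials

Sections A and B develop the probabilistic tools. Sections C and D analyze the two algorithms, and Section E derives the sampling bounds. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $k$. In Sections A–C these constants do not depend on $p$.

## A Clipped Moments of Polynomials

The comparisons in this section follow the conditioning and truncation methods of [15, 6]. The heavy sets of Lemma 4 play a role similar to Bourgain's boosters [10].

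For a random vector $Z$ and $q\in\{2,4\}$, put $e_q(Z)=\mathbb E\min(\|Z\|^q,1)$. The quantity $e_q^{1/q}$ satisfies the triangle inequality, and $e_q(tZ)\le t^qe_q(Z)$ for $t\ge1$.

We also use the reverse Markov inequality. If $u_I\ge0$ and each event $A_I$ has probability at least $\lambda$, then

$$\mathbb P\Big(\sum u_I\mathbf 1_{A_I}\ge\tfrac\lambda2\sum u_I\Big)\ge\tfrac\lambda2.\tag{3}$$

A *square function* is a polynomial $S(\xi)=\sum_{|I|\le k}h_I^2\xi_I^2$. We write $S_J(\xi)=\sum_{I\supseteq J}h_I^2\xi_{I\setminus J}^2$.

**Lemma 1** *Suppose $\xi$ and $\zeta$ each have independent coordinates, and $\mathbb P(|\xi_a|>t)\le4\mathbb P(4|\zeta_a|>t)$ for all $a$ and $t\ge0$. Then $e_q(\sqrt{S(\xi)})\lesssim e_q(\sqrt{S(\zeta)})$.*

**Proof.** Keep each $\xi_a$ independently with probability $1/4$, and otherwise set it to zero. The resulting absolute values are stochastically dominated by $4|\zeta_a|$. Given $\xi$, each term of $S$ survives with probability at least $4^{-k}$. Apply (3). ∎

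Let $x,x',x''$ be independent copies. Call a vector-valued polynomial in them *admissible* if it has degree at most $k$ and is affine in each triple $(x_a,x'_a,x''_a)$.

**Lemma 2** *Let $P,Q$ be admissible. If $\mathbb E\|Q\|^2\lesssim\mathbb E\|P\|^2$ under every finitely supported product law, then $e_q(Q)\lesssim e_q(P)$ under every product law.*

**Proof.** Generate each triple by drawing four independent values and selecting three in random order. Condition on all these lists of four values, and let $\sigma_a^2$ be the variance of list $a$.

The triple has covariance $\sigma_a^2(\frac43\mathrm{Id}-\frac13\mathbf 1\mathbf 1^T)$, whose eigenvalues lie between $\sigma_a^2/3$ and $4\sigma_a^2/3$. Selection with replacement gives the same mean and covariance $\sigma_a^2\mathrm{Id}$.

Expand an admissible polynomial about the means. Its second moment is a sum of terms $\operatorname{tr}(A_I\bigotimes_{a\in I}\operatorname{Cov}_a)$, where $A_I\succeq0$ depends only on the polynomial and the means. The second moments under the two selection rules therefore agree within a factor $3^k$. By the hypothesis, the conditional $L^2$ norms satisfy $\nu_Q\lesssim\nu_P$.

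On a product space whose factors have atoms of mass at least $\lambda$, functions of degree $k$ satisfy $\|u\|_4\le(\sqrt3\lambda^{-1/4})^k\|u\|_2$ [21, Theorem 10.21]. Minkowski's inequality extends this to vector-valued functions. Taking $\lambda=1/24$ and using the Paley–Zygmund inequality, the conditional mean of $\min(\|P\|^q,1)$ is $\asymp\min(\nu_P^q,1)$. The same holds for $Q$. Average over the lists. ∎

Let $r$ be multilinear of degree at most $k$, and put $\bar x=(x+x')/2$. Then

$$r(x)=\sum_Iz_I\,\partial_Ir(\bar x).\tag{4}$$

Given $\bar x$ and $(|z_a|)_a$, the signs of the $z_a$ are independent and uniform. Choose any centers $h_I$ of $\partial_Ir(x)$, let $S$ be their square function, and define

$$R_j=\big(z_I\partial_Ir(\bar x)\big)_{|I|=j},\qquad M_j=(z_Ih_I)_{|I|=j},\qquad R=(R_0,\dots,R_k),\qquad R_{k+1}=0.$$

If $r\in\mathcal P(k,s)$, at most $2^ks$ of the derivatives $\partial_Ir$ are nonzero.

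**Lemma 3** *Suppose $0$ is a center of every coordinate. Then*

$$e_q(R_j-M_j)\lesssim e_q(R_{j+1}),$$

$$e_q(r)\asymp e_q(R_0)\asymp e_q(R)\asymp e_q(\sqrt{S(z)})\asymp e_q(\sqrt{S(x)}).$$

**Proof.** For a finitely supported law with variances $\sigma_a^2$, put $w_l=\sum_{|I|=l}\sigma_I^2(\mathbb E\,\partial_Ir)^2$. Orthogonal expansion gives

$$\mathbb Er^2=\sum_lw_l,\qquad\mathbb E\|R_j\|^2=\sum_{l\ge j}\binom lj2^{-l}w_l.$$

It also shows that $W_j=\big(z_I[\partial_Ir(\bar x)-\partial_Ir(x'')]\big)_{|I|=j}$ has second moment $\lesssim\sum_{l>j}w_l$. For an arbitrary product law, Lemma 2 now gives $e_q(r)\asymp e_q(R_0)\asymp e_q(R)$ and $e_q(W_j)\lesssim e_q(R_{j+1})$.

Given $x,x'$, each coordinate of $W_j$ is at least as large in modulus as that of $R_j-M_j$ with probability at least $1/4$. The first claim follows from (3).

It implies $e_q(M_j)\lesssim e_q(R)$ and $e_q(R_j)\lesssim e_q(M_j)+e_q(R_{j+1})$. Descending induction gives $e_q(R)\asymp\sum_je_q(M_j)\asymp e_q(\sqrt{S(z)})$.

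Finally, $\mathbb P(|z_a|>t)\le2\mathbb P(|x_a|>t)$ and $\mathbb P(|x_a|>t)\le4\mathbb P(2|z_a|>t)$. So Lemma 1 applies in both directions. ∎

Now let $S$ be any square function, and let $\xi$ have independent coordinates. Fix levels satisfying

$$e:=\mathbb E\min(S,1)\le\lambda_0\le\dots\le\lambda_k\le2^{-k-1},\qquad\lambda_0>0.$$

For $1\le|J|\le k$, let $\tau_J$ be the least $\tau\geq 0$ with $\mathbb E\min(\tau^2S_J,1)\ge\lambda_{|J|}$, or $\infty$ if there is none. Call $J$ *heavy* if $|\xi_J|\ge\tau_J$. Call $I$ *light* if it has no nonempty heavy subset. Put

$$u_I=h_I^2\xi_I^2\,\mathbf 1\{I\text{ light}\},\qquad\tilde S=\sum_Iu_I.$$

Conditioning on a set of indices means conditioning on all coordinates in that set.

**Lemma 4**

*(a) $\mathbb E\tilde S\le2e$ and $\mathbb E\tilde S^2\lesssim\lambda_ke$.*

*(b) $\mathbb P(\text{some set is heavy})\lesssim\lambda_0^{-2}e_4(\sqrt S)$.*

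*(c) Let $|J|=j\ge1$, and condition on values in $J$ for which no nonempty proper subset is heavy. The probability that another set of size $j$ is heavy is $\lesssim\lambda_{j-1}/\lambda_j$.*

**Proof.** (a) We have $S=\sum_{J\subseteq I}\xi_J^2S_J^0$, where $S_J^0$ is $S_J$ with the coordinates in $I$ set to zero. Hence, if $I$ is light,

$$\mathbb E[\min(S,1)\mid I]\le2^k\lambda_k\le\tfrac12.$$

In particular, $\mathbb P(S<1\mid I)\ge1/2$. For every $J$ it follows that

$$\sum_{I\supseteq J}\mathbb E[u_I\mid J]\le2\cdot\mathbf 1\{J\text{ light}\}\,\mathbb E[S\mathbf 1\{S<1\}\mid J]\le2^{k+1}\lambda_k.$$

The first inequality with $J=\emptyset$ gives $\mathbb E\tilde S\le2e$. Since $\mathbb E[u_{I'}\mid I]=\mathbb E[u_{I'}\mid I\cap I']$, summing over the possible intersections gives $\mathbb E\tilde S^2\le2^{2k+1}\lambda_k\mathbb E\tilde S$.

(b) Let $\xi'$ be an independent copy, and put $\xi^*_a=\max(|\xi_a|,|\xi'_a|)$. Then $S(\xi^*)\ge\xi_J^2S_J(\xi')$. If some $J$ is heavy, Jensen's inequality gives $\mathbb E_{\xi'}\min(S(\xi^*)^2,1)\ge\lambda_0^2$. Average over $\xi$ and apply Lemma 1.

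(c) Fix $J'\subsetneq J$, and consider sets $K$ of size $j$ with $K\cap J=J'$. Whether they are heavy does not depend on the coordinates in $J\setminus J'$, so we may redraw those coordinates.

With the coordinates in $J'$ fixed, the square function $S'=\xi_{J'}^2S_{J'}$ satisfies $\mathbb E\min(S',1)\le\lambda_{j-1}$. If some such $K$ is heavy, then $\mathbb E_{\xi'}\min(S'(\xi^*),1)\ge\lambda_j$. By Lemma 1 this has probability $\lesssim\lambda_{j-1}/\lambda_j$. Sum over $J'$. ∎

## B Uniform Concentration

Put $\epsilon=p_0^2\epsilon_0$ and $\Lambda=\log(dn/\beta)$. A *test sum* is $\Phi=\sum a_I\varphi_I$, taken over at most $2^ks$ distinct sets $I$, with each $\varphi_I$ a test for $I$. Define

$$\|a\|^2=\sum a_I^2\big(\mathbb E\varphi_I^2+\kappa\epsilon/s\big).$$

The random signs of $z$ make tests for distinct sets orthogonal, so $\mathbb E\Phi^2\le\|a\|^2$.

Consider $r\in\mathcal P(k,s)$, a test sum $\Phi$, and a list of at most $2s/\kappa$ cells $E_i$ with index sets $J_i$. Let $E_i^\circ$ be the part of $E_i$ in no other listed cell. We call the following functions *simple*:

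- $\ell(r)$, $\mathbf 1\{r\ne0\}$ and $\mathbf 1\{r\ge h\}$;
- $\psi(\Phi)^2$ and $\psi(r)\psi(\Phi)$;
- $\sum_i\mathbf 1_{E_i\setminus(E_1\cup\dots\cup E_{i-1})}\,\ell(r-x_{J_i}\partial_{J_i}r)$;
- $\sum_{i\in\mathcal B}\mathbf 1_{E_i^\circ}$ and $\sum_{i\in\mathcal B}\mathbf 1_{E_i^\circ}\,\ell(\tau_{J_i}r/x_{J_i})$, for any sublist $\mathcal B$.

**Lemma 5** *If $C$ in (2) is large enough in terms of $k$ and $p$, then with probability at least $1-\beta/2$:*

*(U1) $|\hat{\mathbb E}u-\mathbb Eu|\le\kappa(\mathbb E|u|+\epsilon)$ for all simple $u$.*

*(U2) $|\hat{\mathbb E}u-\mathbb Eu|\le\kappa(\mathbb Eu+\kappa\epsilon/s)$ whenever $u$ is the indicator of a cell or the square of a test.*

*(U3) With $L=(p\epsilon)^{-1/2}$, we have $\hat{\mathbb E}(|\Phi|-L)_+\le\mathbb E(|\Phi|-L)_++\kappa\sqrt\epsilon$ for all test sums with $\|a\|\le1$.*

**Proof.** We use the following bound [18]. For a class of $[0,1]$-valued functions of pseudo-dimension $V$, a sample of size $O(b^{-2}\nu^{-1}[V\log(2/\nu)+\log(1/\beta)])$ ensures, with probability $1-\beta$, that $|\hat{\mathbb E}u-\mathbb Eu|\le b(\hat{\mathbb E}u+\mathbb Eu+\nu)$ throughout the class.

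For simple functions, the index sets and sublists can be chosen in $d^{O(s/\kappa)}$ ways. On $M$ points, the thresholds give $(M+1)^{O(s/\kappa)}$ outcomes. Once these are fixed, comparing a function value with a given level involves $O(1)$ polynomial inequalities of bounded degree in $O(s/\kappa)$ real parameters. Warren's bound [23] allows $(CM)^{O(s/\kappa)}$ sign patterns. Thus $V\lesssim(s/\kappa)\log(ds/\kappa)$. Applying the bound to positive and negative parts proves (U1).

For (U2), each fixed index set gives a class with $V\lesssim1$. Take $\nu=\kappa\epsilon/s$ and a union bound. The failure probability can be made at most $\beta/n^4$.

For (U3), put $\bar\varphi=\varphi/(\mathbb E\varphi^2+\kappa\epsilon/s)^{1/2}$. Let $Z=\sup_\varphi|\hat{\mathbb E}\eta\bar\varphi|$, where the $\eta_i$ are independent random signs. Always $Z\le\sqrt n$. On (U2),

$$|\hat{\mathbb E}\eta\bar\varphi|\le\sqrt2\,|\hat{\mathbb E}\eta\varphi|/(\hat{\mathbb E}\varphi^2)^{1/2}.$$

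The right side depends only on $I$ and the selected sample points, for which there are $(dn)^{O(1)}$ choices. By Hoeffding's inequality, $Z\lesssim\sqrt{\Lambda/n}$ except with probability $2\beta/n^4$.

Each $\Phi$ with $\|a\|\le1$ is a combination of the $\bar\varphi$ with coefficient $\ell_1$ norm at most $\sqrt{2^ks}$. Let $D$ be the largest absolute deviation in (U3). Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give

$$\mathbb EH(D)\le\mathbb EH\big(4\sqrt{2^ks}\,Z\big)$$

for every convex nondecreasing $H$. Take $H(u)=(u-u_0)_+$ with $u_0=\kappa\sqrt\epsilon/2\ge1/n$. By (2), the right side is $\lesssim\beta/n^3$. Markov's inequality gives $\mathbb P(D>2u_0)\lesssim\beta/n^2$. ∎

## C Analysis of the Sign Oracle

We prove Theorem 3 by induction on $k$. For $k=0$, Step 2 is empty and no induction hypothesis is used. Let $c'$ be valid for all smaller degrees with error $\vartheta/2$. We choose $p$ small in terms of $k,\vartheta,c'$, then set $c=\kappa p_0^2$, and choose $C$ last.

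A recursive call uses error $\vartheta/2$, failure probability $\beta/(dn)^{C_k}$, and the largest sparsity $s_E$ that (2) permits for $n_E$ points. By (E1) and the choice of $C$,

$$s_E\ge n_E/(C''\Lambda)\ge1,\tag{5}$$

where $C''$ does not depend on $C$.

Given the sample coordinates in $J$, cells with index set $J$ select at most $(n+1)^{2^k}$ subsets. On each subset the other coordinates remain i.i.d. A union bound shows that the induction hypothesis holds for all possible calls with probability at least $1-\beta/2$. We assume this event and that of Lemma 5. Neither depends on $r$ or $y$.

Rescale $r$ together with $y$ in Step 1. By (U1),

$$\hat{\mathbb E}\ell(y-r)\le\kappa\epsilon,\qquad e_2(r)\asymp\epsilon\le p_0^2.\tag{6}$$

Let $S$ be a square function of centers of $r$. By Lemma 3, we may define heavy sets using $\xi=x$ and $\lambda_j=p_j$. The *true cell* $E_J$ is the event that $J$ is heavy and no nonempty proper subset is heavy. At most $2^ks$ true cells are nonempty. Put $\omega_j=\sum_{|J|=j}\mathbb P(E_J)$.

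### C.1 The cell stage

**Lemma 6** *Let $|J|=j\ge1$. Conditional on any values in $J$ with no nonempty proper heavy subset, the mean of $\ell(r-x_J\partial_Jr)$ is $\lesssim p_{j-1}=p_j^6$.*

**Proof.** Write $r-x_J\partial_Jr=\sum_{K\subsetneq J}x_Kr_K$, where $r_K$ is $\partial_Kr$ with the coordinates in $J\setminus K$ set to zero.

Since $0$ is a center, an affine function of $x_a$ is at least as large in modulus as its value at $0$ with probability at least $1/4$. Setting one coordinate to zero therefore increases $e_2$ by a factor of at most 4. For $|t|<\tau_K$, Lemma 3 applied to $t\partial_Kr$ gives

$$e_2(tr_K)\lesssim e_2(t\partial_Kr)\asymp\mathbb E\min(t^2S_K,1)\le p_{j-1}.$$

For $K=\emptyset$, use (6). ∎

**Lemma 7** *If order $j$ fails, then $\omega_j\le\mu_j\epsilon/p_0$.*

**Proof.** Suppose not. Keep the true cells of order $j$ with probability at least $2\kappa\epsilon/s$. Their total probability $\omega$ is at least $\omega_j/2$, so

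$$\mu_j\epsilon\le2p_0\omega,\qquad\kappa\epsilon\le2p_0^3\omega.$$

By (U2), their sample sizes are $n_J=(1\pm2\kappa)n\mathbb P(E_J)$. They therefore satisfy (E1).

Lemma 4(c) gives $\mathbb P(E_J\setminus E_J^\circ)\lesssim p_j^5\mathbb P(E_J)$. Let $n_J^\circ$ count the sample points in $E_J^\circ$. By (U1),

$$\sum_J(n_J-n_J^\circ)\lesssim p_j^5\omega n.$$

The algorithm's final list covers fewer than $\mu_j\epsilon n$ points. The sets $E_J^\circ$ are disjoint, so the kept cells violating (E3) have total size at most

$$p_j^{-3}\Big(\mu_j\epsilon n+\sum_J(n_J-n_J^\circ)\Big)\lesssim p_j^2\omega n.$$

Next, $e_2(\tau_J\partial_Jr)\gtrsim p_j$ by Lemma 3, and $\partial_Jr$ is independent of the coordinates in $J$. On $E_J$ we have $|\tau_J/x_J|\le1$. Lemma 6 and the bound on $\mathbb P(E_J\setminus E_J^\circ)$ thus give

$$\mathbb E\big[\mathbf 1_{E_J^\circ}\ell(\tau_Jr/x_J)\big]\gtrsim p_j\mathbb P(E_J).$$

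Let $\omega'$ be the total probability of the kept cells violating (E2). The algorithm's lower threshold for such a cell is at least $\tau_J$, so the cell also violates (E2) with $\tau_J$. Sum the last display over these cells and use (U1) and (6). This gives $p_j\omega'\lesssim p_j^2\omega'+\kappa\epsilon$, hence $\omega'\lesssim p_j\omega$.

Kept cells of total size at least $\omega n/2$ therefore satisfy (E1)–(E3) throughout the selection. At the end, each must be excluded by (E4). The listed cell with the same index set is at least as large, because the algorithm always chooses a largest eligible cell. Hence $m\ge\omega n/2>\mu_j\epsilon n$, a contradiction. ∎

**Lemma 8** *If $j$ is the first successful order, the answer is correct with probability at least $1-\vartheta$.*

**Proof.** There are at most $s/\kappa+1$ listed cells $E_i$. By (E1) and (U2), $\sum_i\mathbb P(E_i)\le2m/n$.

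Every heavy set contains a minimal heavy set. By Lemma 7, the probability of a heavy set of size below $j$ is at most

$$\sum_{l<j}\omega_l\lesssim p_0\mu_j\epsilon\le p_0m/n.$$

By Lemma 6, the simple function

$$u=\sum_i\mathbf 1_{E_i\setminus(E_1\cup\dots\cup E_{i-1})}\,\ell(r-x_{J_i}\partial_{J_i}r)$$

then has $\mathbb Eu\lesssim p_j^6m/n$. By (U1), the same bound holds for $\hat{\mathbb E}u$.

For a listed cell $E$ with index set $J$ and lower threshold $\tau$, put $r^E=\tau\partial_Jr$. On $E$,

$$|y^E-r^E|\le|y-r|+|r-x_J\partial_Jr|.$$

Bound the first occurrence of each sample point using $u$ and (6), and all later occurrences using (E3). We obtain

$$\sum_E\ \sum_{i:\,x^i\in E}\ell\big(y_i^E-r^E(x^i)\big)\lesssim p_j^3m.$$

By Markov's inequality, the chosen cell has mean error at most $c'p_j^2$, except with probability $O(p_j/c')\le\vartheta/4$.

By (E4), the numbers of monomials in the $r^E$ sum to at most $2^ks$. By (5), the cells where $r^E$ has more than $s_E$ monomials have total size at most $2^kC''s\Lambda$. For large $C$, this is at most $\vartheta m/4$.

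On every remaining cell, (E2) and the induction hypothesis give an answer correct for $r^E$ with probability at least $1-\vartheta/2$. Since $\partial_Ir^E=\tau\partial_{I\cup J}r$ and $\tau>0$, the converted answer is correct for $r$. ∎

### C.2 The correlation stage

Suppose every order fails. By Lemma 7, a heavy set exists with probability $\lesssim p_0\epsilon$. Off that event $S=\tilde S$, so Lemmas 3 and 4(a) give

$$e_4(r)\lesssim p_0\epsilon+\mathbb E\tilde S^2\lesssim p\epsilon.\tag{7}$$

This bound makes clipping almost linear.

**Lemma 9** *Let $\mathcal G\subseteq\{\|R\|\le1\}$ be an event determined by $\bar x$ and $(|z_a|)_a$, with $\mathbb P(\mathcal G^c)\lesssim p\epsilon$. Every test sum satisfies*

$$\Big|\hat{\mathbb E}[\psi(y)\Phi]-\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Ia_I\varphi_Iz_I\partial_Ir(\bar x)\Big]\Big|\lesssim\sqrt{p\epsilon}\,\|a\|.$$

**Proof.** Normalize $\|a\|=1$, and put $\Phi^L=L\psi(\Phi/L)$. We have $\mathbb E|\Phi-\Phi^L|\le1/L=\sqrt{p\epsilon}$. By (U3), $\hat{\mathbb E}|\Phi-\Phi^L|\lesssim\sqrt{p\epsilon}$.

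By (U1), $\hat{\mathbb E}(\Phi^L)^2\lesssim1$. Hence, by (6) and Cauchy–Schwarz, replacing $\psi(y)$ with $\psi(r)$ in $\hat{\mathbb E}[\psi(y)\Phi^L]$ costs $O(\sqrt{\kappa\epsilon})$.

Since $\mathbb E|\psi(r)\psi(\Phi/L)|\lesssim\epsilon$, passing to the population by (U1) costs $O(L\kappa\epsilon)$. As $\kappa\le p$, we conclude that

$$|\hat{\mathbb E}[\psi(y)\Phi]-\mathbb E[\psi(r)\Phi]|\lesssim\sqrt{p\epsilon}.$$

Hypercontractivity for the signs in (4), followed by Lemma 3 and (7), gives

$$\mathbb E(\psi(r)-\mathbf 1_{\mathcal G}r)^2\le\mathbb P(\mathcal G^c)+\mathbb E[\mathbf 1_{\mathcal G}r^4]\lesssim p\epsilon+e_4(R)\lesssim p\epsilon.$$

We may thus replace $\psi(r)$ with $\mathbf 1_{\mathcal G}r$. Averaging over the signs in (4) gives the stated expression. ∎

**Lemma 10** *Let $B_j$ be the sum of $T_I^2$ over those $I\in\mathcal T_j$ whose answer is incorrect. Then*

$$B_j\lesssim e_2(R_{j+1})+p\epsilon,\qquad e_2(R_j)\lesssim V_j+e_2(R_{j+1})+p\epsilon.$$

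**Proof.** Neither inequality depends on the choice of centers. For each incorrect answer, choose a center $h_I$ with $T_Ih_I\le0$.

Apply Lemma 4 to the square function $\|M_j\|^2$, with $\xi=z$ and all levels equal to $2^{-k-1}$. Let $\mathcal G$ be the event that $\|R\|\le1$, $\|M_j\|\le1$ and no set is heavy in this new sense. Lemmas 3 and 4(b), together with (7), give

$$\mathbb P(\mathcal G^c)\lesssim p\epsilon,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\|R_j-M_j\|^2\big]\lesssim e_2(R_{j+1}).\tag{8}$$

For the first inequality, form a test sum from the maximizing tests of the incorrect answers, with

$$a_I=T_I/(\hat{\mathbb E}\varphi_I^2+\kappa\epsilon/s)^{1/2}.$$

Then $\hat{\mathbb E}[\psi(y)\Phi]=B_j$, and $\|a\|^2\lesssim B_j$ by (U2). Since $\varphi_Iz_I\ge0$, each term $a_I\varphi_Iz_Ih_I$ is nonpositive. Replacing $\partial_Ir(\bar x)$ by $\partial_Ir(\bar x)-h_I$ therefore only increases the population term in Lemma 9. By Cauchy–Schwarz and (8),

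$$B_j\lesssim\sqrt{B_j}\Big(\sqrt{e_2(R_{j+1})}+\sqrt{p\epsilon}\Big),$$

which proves the first inequality.

For the second, put $v=e_2(M_j)$. Since $e_2(R_j)\lesssim v+e_2(R_{j+1})$, we may assume $v\ge K(e_2(R_{j+1})+p\epsilon)$ for a large constant $K$ depending only on $k$. Take

$$\Phi=\sum_{|I|=j}h_Iz_I\mathbf 1\{I\text{ light}\}.$$

This is a test sum with $a_I=h_I\tau_I$ for $h_I\ne0$, where $\tau_\emptyset=1$. We have $|a_I|\le1$, by the definition of $\tau_I$ if $j\geq1$ and by (6) if $j=0$. Lemma 4(a) gives $\|a\|^2\le2v+2^k\kappa\epsilon\lesssim v$.

The population term in Lemma 9 is $\mathbb E[\mathbf 1_{\mathcal G}\langle M_j,R_j\rangle]$. By (8),

$$\hat{\mathbb E}[\psi(y)\Phi]\ge v-O\Big(p\epsilon+\sqrt{v\,e_2(R_{j+1})}+\sqrt{vp\epsilon}\Big)\ge v/2.$$

On the other hand, the definition of $V_j$ and (U2) give $\hat{\mathbb E}[\psi(y)\Phi]\lesssim\|a\|\sqrt{V_j}$. Hence $v\lesssim V_j$. ∎

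**Proof of Theorem 3.** Lemma 8 covers a successful cell stage. Otherwise, iterating Lemma 10 gives

$$e_2(R_j)\lesssim\sum_{l\ge j}V_l+p\epsilon.$$

Since $e_2(R_0)\asymp\epsilon$, we have $\max_lV_l\gtrsim\epsilon$. The selected order $j$ thus satisfies $V_j\gtrsim\rho^k\epsilon$, and $V_l\le\rho V_j$ for all $l>j$. Because $p=\rho^{k+1}$,

$$B_j\lesssim\sum_{l>j}V_l+p\epsilon\lesssim\rho V_j.$$

The error probability $B_j/V_j$ is at most $\vartheta$ when $p$ is small. ∎

## D Convergence Analysis

**Proof of Theorem 4.** By Hoeffding's inequality, all medians from the first batch are centers except with probability $2de^{-n/8}$. After the shift, $f$ has at most $s'=2^ks$ monomials. In descending order, define

$$s_j=2^k\Big(s'+8\sum_{l>j}s_l\Big).$$

Use the oracle with sparsity $s'+8\sum_js_j\lesssim s$ and error $\vartheta=1/(8k+8)$. Condition (1) implies (2) for these parameters. Assume the events of Theorem 3 and Lemma 5.

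*The grids.* Replace $f$ by a least-squares fit, with the same support,on the points where $|y-f|\le\delta$. This does not increase the empirical clipped loss. By Cramer's rule, the fit can be chosen with coefficients of polynomial bit length. Round them to multiples of $\gamma=2^{-\mathrm{poly}}$, increasing the loss by at most $c_k\epsilon$.

Let $Q$ be a common denominator of the sample features. Let $\Gamma_j$ consist of the multiples of $\gamma Q^{-(k-j)}$ in $[-A_j,A_j]$. Choose $A_k,\dots,A_0$ in this order, each of size $2^{\mathrm{poly}}$, so that for $|I|=j$ the grid contains every possible sample value of $\partial_I(f-g^{>j})$. Here $g^{>j}$ is the part of $g$ of order above $j$.

*The targets.* Consider a period with no update of order above $j$, so that $g^{>j}$ is fixed. For $|I|=j$, let $b_I\in\Gamma_j$ be a sample median of $\partial_I(f-g^{>j})$. If an update of order $j$ occurs, then every higher order $l$ has fewer than $8s_l$ nonzero coefficients. Hence at most $s_j$ targets $b_I$ are nonzero.

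We claim that every update of order $j$ has $\pi\{\sigma(b_I-g_I)>0\}\ge7/8$. In Step 2 this holds because at least $7/8$ of the nonzero $g_I$ have $b_I=0$.

In Step 4, Theorem 3 applies to $r=(f-g)/\delta$. By (U1), a sample median of $\partial_Ir$ is a center, so $(b_I-g_I)/\delta$ is a center. Every correct answer therefore points toward $b_I$. Conditioning on the most probable order increases the error by a factor of at most $k+1$, which proves the claim.

*The potential.* Let $w_I$ be the weights for $I$, and let $W_I$ be their sum. Put

$$\Psi=\sum_{|I|=j}\log\frac{W_I}{w_I(b_I)}\ge0.$$

At the start of the period, $\Psi\le d^k\log|\Gamma_j|$. Since each $g_I$ is a weighted median, an update decreases $\sum\log W_I$ by at least $1/4$. Only answers that fail to point toward $b_I$ reduce $w_I(b_I)$. As $\log(1-u/2)\ge-u$ on $[0,1]$, the sum $\sum\log w_I(b_I)$ decreases by at most $1/8$.

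Thus $\Psi$ decreases by at least $1/8$, and a period contains at most $T=8d^k\max_j\log|\Gamma_j|$ updates of order $j$. The algorithm stops within $(T+1)^{k+1}$ iterations. The weights are piecewise constant, with polynomially many pieces of polynomial bit length, so each iteration takes polynomial time.

At termination $g$ has $O(s)$ monomials. Undoing the shift multiplies this number by at most $2^k$. ∎

## E Sampling Complexity

**Proof of Theorem 2.** Let $\epsilon'$ be a small constant multiple of $\epsilon$. Run Algorithm 1 with every accuracy $2^i\epsilon'\le1/2$, cutting off each run at the time bound of Theorem 4. Among the outputs and the zero polynomial, return the $g$ with the smallest empirical loss.

By a union bound, Theorem 4 applies to all the runs. Hence, for every $f\in\mathcal P(k,s)$,

$$\hat{\mathbb E}\ell((y-g)/\delta)\lesssim\hat{\mathbb E}\ell((y-f)/\delta)+\epsilon'.$$

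The triangle inequality and (U1) give the same bound for $\mathbb E\ell((g-f)/\delta)$. Finally, the average loss on the labeled batch is at most three times the average on all the data. ∎

**Proof of Theorem 1.** Consider any subset of the sample and any set of monomials. The squared distance from the observed values to the span of those monomials, on that subset, is a ratio of rational Gram determinants. We can therefore choose $\delta=2^{-\mathrm{poly}}$ so that every such distance is either zero or larger than $\delta\sqrt n$.

Run Algorithm 1 with this $\delta$ and with accuracy $\epsilon'$, a small constant multiple of $\epsilon$. Its output is within $\delta$ of $y$ on at least $(1-\epsilon')n$ points. On these points, $y$ must lie exactly in the span of the output's monomials. Solve the linear system to obtain an exact fit $g$.

Then $g=f$ on all but $O(\epsilon'n)$ sample points, and (U1) gives $\mathbb P(g\ne f)\lesssim\epsilon'$.

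Suppose now that all atoms have mass at most $1-\alpha$. For a multilinear $r$, conditioning on the other coordinates gives $\mathbb P(r\ne0)\ge\alpha\,\mathbb P(\partial_ar\ne0)$. Every nonzero $r$ of degree at most $k$ therefore has $\mathbb P(r\ne0)\ge\alpha^k$. If $\epsilon<\alpha^k$, this forces $g=f$. ∎

**Proof of Proposition 1.** Let the features be i.i.d. Bernoulli with mean $q=5\epsilon/s$. There are at least $(d/4s)^{s/2}$ sets $A\subseteq[d]$ of size $s$ with pairwise intersections below $s/2$ [9, Lemma 10.12]. Put $f_A=\sum_{a\in A}x_a$.

Two of these polynomials differ whenever exactly one feature in the symmetric difference of their sets equals 1. This has probability at least $sq(1-2sq)>2\epsilon$. Hence an output with error at most $\epsilon$ identifies $A$.

Take $A$ uniformly from this family. The features are independent of $A$. Each observed value is a nonnegative integer with mean $5\epsilon$, so its entropy is $O(\epsilon\log(1/\epsilon))$. Fano's inequality gives

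$$n\,\epsilon\log(1/\epsilon)\gtrsim\tfrac s4\log(d/4s)-\log2,$$

which proves the claim for $d\ge Cs$. ∎
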